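\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{The Flattest Saddle of Unconstrained Feature Models with $d=K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the feature dimension $d$ equals the number of classes $K$, every non-optimal critical point of the unconstrained feature model is known to be a strict saddle. We ask how little negative curvature such a saddle can have, and which saddle has the least. For the cross-entropy loss with weight decay $\lambda$, we prove that every saddle has a Hessian eigenvalue at most $-(2-o(1))\lambda/K$ as $K$ grows, and that the constant $2$ is sharp. For even $K$, the flattest saddle is exactly the regular cross-polytope whenever a sufficiently small weight decay is applied to all parameters. If the bias is not penalized, this holds for almost the whole range of weight decays. For the mean squared error loss, the curvature takes at most two values.
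\end{abstract}

\section{Introduction}

Fix $K\ge4$ classes with $n$ samples each, and put $N=nK$. The variables are a classifier $W\in\mathbb R^{K\times d}$, a bias $b\in\mathbb R^K$, and a matrix $H\in\mathbb R^{d\times N}$ whose column $h_{k,j}$ is the feature of sample $j$ in class $k$. The matrix of one-hot labels is $Y=I\otimes\one_n^\top$. With
\[
\mathcal L_{CE}(z,k)=\log\sum_{l=1}^K e^{z_l}-z_k,\qquad
\mathcal R(W,H,b)=\frac{\lambda_W}{2}\|W\|_F^2+\frac{\lambda_H}{2}\|H\|_F^2+\frac{\lambda_b}{2}\|b\|_2^2,
\]
the unconstrained feature models with cross-entropy loss and with mean squared error loss minimize
\begin{align}
f^C(W,H,b)&=\frac1N\sum_{k=1}^K\sum_{j=1}^n\mathcal L_{CE}(Wh_{k,j}+b,k)+\mathcal R(W,H,b),\label{ce}\\
f^M(W,H,b)&=\frac1{2N}\|WH+b\one_N^\top-Y\|_F^2+\mathcal R(W,H,b).\label{mse}
\end{align}
Here $\lambda_W,\lambda_H>0$ and $\lambda_b\ge0$. We call a critical point a \emph{saddle} if it is not a global minimizer. For $d>K$, the Hessian at each saddle has a negative eigenvalue, by \cite{Zhu} for \eqref{ce} and by \cite{Zhou} for \eqref{mse}. Gu and Shen \cite{GS} extended both results to $d=K$.

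These theorems give the sign of the eigenvalue. The present paper concerns its size. Define the \emph{curvature} of a saddle of $f$ by
\[
\gamma=-\min_{\Delta\ne0}\frac{\nabla^2f(W,H,b)[\Delta,\Delta]}{\lambda_W\|\Delta_W\|_F^2+\lambda_H\|\Delta_H\|_F^2+\lambda\|\Delta_b\|_2^2},
\qquad \lambda=\sqrt{\lambda_W\lambda_H}.
\]
If $\lambda_W=\lambda_H$, the least eigenvalue of the Hessian is $-\gamma\lambda$. In general it is an explicit decreasing function of $\gamma$ (Lemma \ref{reduce}). Set
\[
\mu=K\sqrt n\,\lambda,\qquad t=\log\Big(1+\frac{K(1-\mu)}{\mu}\Big).
\]
We always assume $\mu<1$, since otherwise $W=0$, $H=0$ is optimal. The number $t$ is the logit margin at the global minimizers of \eqref{ce}.

\begin{theorem}\label{main1}
Let $d=K$ and $\lambda_b\ge0$, and let $\gamma^\star$ be the infimum of $\gamma$ over all saddles of \eqref{ce}. Then
\begin{equation}\label{bounds}
\max\left\{\frac{2}{K-2}\Big(1-\frac2t\Big),\ \frac{\min\{t,2\}}{2K}\right\}\le\gamma^\star\le\frac{1+e^{2t/(K-2)}}{K-2}.
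\end{equation}
If $K$ is even or $\lambda_b=0$, then also $\gamma^\star\le 2/(K-2)$. In particular, uniformly in $n$ and $\lambda_b$,
\begin{enumerate}
\item $K\gamma^\star\to2$ as $K\to\infty$ with $\mu$ fixed;
\item $\gamma^\star\to2/(K-2)$ as $\mu\to0$ with $K$ fixed and even.
\end{enumerate}
\end{theorem}

To describe the extremal saddle, define $s>0$, $\alpha$ and $\gamma_0$ by
\begin{equation}\label{defs}
\mu=\frac{K-2+2e^{-s}}{K-2+2\cosh s},\qquad \alpha=1-e^{-s},\qquad \gamma_0=\frac{2\alpha}{K-2\alpha}.
\end{equation}
The first fraction decreases from $1$ to $0$ as $s$ grows, so $s$ is well defined. For even $K$, we call $(W,H,b)$ a \emph{cross-polytope} if the rows $w^k$ of $W$ are, in some order, $\pm a_1,\dots,\pm a_{K/2}$ with the $a_l$ pairwise orthogonal, and
\[
\|a_l\|_2^2=s\sqrt{\frac{n\lambda_H}{\lambda_W}},\qquad h_{k,j}=\sqrt{\frac{\lambda_W}{n\lambda_H}}\,(w^k)^\top,\qquad b\in\mathbb R\one_K,\qquad\lambda_b b=0.
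\]

\begin{theorem}\label{main2}
Let $d=K$. For even $K$, every cross-polytope is a saddle of \eqref{ce} with $\gamma=\gamma_0$. Conversely, a saddle of \eqref{ce} which is not a cross-polytope has $\gamma>\gamma_0$ in each of the following cases.
\begin{enumerate}
\item $\mu\le(K-2)/(K+3)$, and either $\lambda_b=0$ or the saddle has $b=0$.
\item $K$ is even, $\lambda_b\ge\eta\sqrt n\,\lambda$ and $\mu\le\mu_0$. Here $\eta>0$ is arbitrary, and $\mu_0>0$ depends only on $K$ and $\eta$.
\end{enumerate}
\end{theorem}

The second case contains the choice $\lambda_W=\lambda_H=\lambda_b=\lambda$ for all sufficiently small $\lambda$. For comparison we record the answer for the other loss, which is much simpler.

\begin{theorem}\label{main3}
Let $d=K$ and $\kappa=\lambda_b/(1+\lambda_b)$. The saddles of \eqref{mse} have $\gamma=1/\mu-1$, with one exception. If $\kappa>\mu$, the critical points with $WH=(1-\mu)(I-\frac1K\one_K\one_K^\top)Y$ are saddles with $\gamma=\kappa/\mu-1$.
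\end{theorem}

Running-time guarantees for methods that escape saddles depend on a uniform bound for the negative curvature \cite{Ge,Jin}. Suppose that $\lambda_W=\lambda_H=\lambda$. By Theorem \ref{main1}, for large $K$, a critical point of \eqref{ce} whose Hessian is $\succeq-(1.99\lambda/K)I$ is a global minimizer, while the tolerance $2.01\lambda/K$ admits saddles. The cross-polytope is one of them. It classifies every training sample correctly, yet the linearized gradient flow needs time at least $(K-2)/(2\lambda)$ to enlarge a perturbation of it by a factor $e$. As $\lambda\to0$, its least Hessian eigenvalue tends to $0$, whereas that of the origin tends to $-1/(K\sqrt n)$.

Unconstrained features were introduced in \cite{Mixon} to explain neural collapse \cite{Papyan}, in which the class means and the classifier form a simplex equiangular tight frame. The closest earlier results are those of \cite{GS,Zhou,Zhu}, whose escape direction we use in Lemma \ref{reduce}. They express the curvature along that direction through the gradient of the loss at the given saddle, without a uniform estimate over saddles. The strict saddle theorem of \cite{Ji} for the max-margin problem is also qualitative. Li, Zhu and Tang \cite{Li} give explicit curvature bounds for factored nuclear norm problems, but they need a restricted condition number at most $1.5$, which excludes the cross-entropy loss. Cross-polytopes have appeared as optimal configurations for normalized features when $d+2\le K\le2d$ \cite{Alcala,Jiang}, in connection with Rankin's bound \cite{Rankin}, and as low-rank competitors of the simplex in deep models \cite{Garrod}. In Theorem \ref{main2} no rank is prescribed, and the cross-polytope is extremal for the Hessian among saddles of all ranks.

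We do not determine $\gamma^\star$ exactly for odd $K$, nor for $\lambda_b>0$ outside the second case of Theorem \ref{main2}. Theorem \ref{main1} still applies there. The threshold $\mu_0$ comes from a compactness argument and is not explicit.

\section{Notation}

We write $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$, and $\one=\one_K$ for the all-ones vector. We put $J=\one\one^\top$ and $C=I-J/K$, and abbreviate $\beta=K\lambda_b$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\ip AB=\trace(A^\top B)$. Logarithms of matrices are \emph{entrywise}. For matrices with positive entries, the symmetrized Kullback--Leibler divergence
\[
D(P,Q)=\ip{P-Q}{\log P-\log Q}
\]
is a sum of nonnegative terms, and it vanishes only if $P=Q$.

Projectors are always orthogonal. If $\Gamma$ is a projector, then $\Omega=2\Gamma-I$ is symmetric and orthogonal. Evaluating its quadratic form at $e_i\pm e_j$ gives
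\begin{equation}\label{entries}
2|\Gamma_{ij}|=|\Omega_{ij}|\le1-\tfrac12|\Omega_{ii}+\Omega_{jj}|,\qquad i\ne j.
\end{equation}
We call $i$ and $j$ \emph{partners} for $\Gamma$ if $\Gamma_{ij}=-1/2$. In that case $\Omega e_i=-e_j$, that is, $\Gamma e_i=(e_i-e_j)/2$. Hence an index has at most one partner. If every index has one, then $K$ is even and, after relabeling, $\Gamma$ equals
\[
\Gamma_0=XX^\top,\qquad X=\tfrac1{\sqrt2}\begin{pmatrix}e_1-e_2&e_3-e_4&\cdots&e_{K-1}-e_K\end{pmatrix}.
\]

\section{Proof of Theorem \ref{main1}}

We begin by reducing both models to equations for $K\times K$ matrices. At a critical point, $h_{k,j}$ minimizes a strongly convex function that does not depend on $j$. Thus $h_{k,j}=h_k$ for all $j$. Put
\[
\rho=\Big(\frac{\lambda_W}{n\lambda_H}\Big)^{1/4},\qquad U=\rho W,\qquad V=\rho^{-1}\begin{pmatrix}h_1&\cdots&h_K\end{pmatrix}^\top,\qquad Z=UV^\top.
\]
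For \eqref{ce}, let $P$ be the columnwise softmax of $Z+b\one^\top$. For \eqref{mse}, let $P=Z+b\one^\top$. In both cases define
\[
L=I-P,\qquad \sigma=\|L\|.
\]
Write the objective as $g(WH+b\one_N^\top)+\mathcal R$, where $g$ is convex. Then $\nabla g=-\frac1NL\otimes\one_n^\top$, so $\|\nabla g\|/\lambda=\sigma/\mu$. The critical points correspond exactly to the solutions of
\begin{equation}\label{crit}
LV=\mu U,\qquad L^\top U=\mu V,\qquad L\one=\beta b.
\end{equation}
These equations imply
\begin{equation}\label{balance}
U^\top U=V^\top V=\mu^{-1}U^\top LV,\qquad LL^\top U=\mu^2U.
\end{equation}
The next lemma repeats the argument of \cite{GS,Zhu}, and adds that their direction is the steepest one.

\begin{lemma}\label{reduce}
A critical point of \eqref{ce} or \eqref{mse} is a saddle if and only if $\sigma>\mu$. In that case $\gamma=\sigma/\mu-1$, and the least eigenvalue of the Hessian is the negative root $x$ of $(\lambda_W-x)(\lambda_H-x)=(1+\gamma)^2\lambda^2$.
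\end{lemma}

\begin{proof}
Convexity of $g$ and the critical point equations give, for all $(W',H',b')$,
\[
f(W',H',b')-f(W,H,b)\ge\ip{\nabla g}{W'H'}+\frac{\lambda_W}2\|W'\|_F^2+\frac{\lambda_H}2\|H'\|_F^2.
\]
If $\sigma\le\mu$, the right side is nonnegative, and the point is a global minimizer.

Let $\sigma>\mu$. Since $\nabla^2g\succeq0$,
\begin{equation}\label{hess}
\nabla^2f[\Delta,\Delta]\ge\lambda_W\|\Delta_W\|_F^2+\lambda_H\|\Delta_H\|_F^2-2\|\nabla g\|\,\|\Delta_W\|_F\|\Delta_H\|_F.
\end{equation}
By \eqref{balance}, $U$ is singular and some unit vector $a$ satisfies $Wa=0$ and $H^\top a=0$. Let $u,v$ be leading singular vectors of $\nabla g$. For $p,q\ge0$, the direction $\Delta=(p\,ua^\top,-q\,av^\top,0)$ has $\Delta_WH+W\Delta_H=0$ and gives equality in \eqref{hess}. Both formulas follow by minimizing the form $\lambda_Wp^2+\lambda_Hq^2-2\|\nabla g\|pq$ under the two normalizations.
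\end{proof}

Until Section \ref{sec:mse} we consider only \eqref{ce}. Here $\one^\top L=0$, and so $\one^\top U=0$; this is the mechanism behind the rank bound in \cite[Lemma 3.1]{GS}. Let $\Gamma$ be the projector onto the column space of $U$. Then $\Pi=C-\Gamma$ is a projector of rank
\[
\nu=K-1-\rank U.
\]
The matrix $LL^\top$ vanishes on $\one$ and equals $\mu^2I$ on the range of $\Gamma$. Hence every saddle has $\nu\ge1$. Computing the trace in an orthonormal basis adapted to $\one$, $\Gamma$ and $\Pi$, we also get
\begin{equation}\label{trace}
\trace L\le\mu(K-1-\nu)+\sigma\nu.
\end{equation}

\begin{lemma}\label{ident}
At every critical point of \eqref{ce},
\[
\Pi(\log P)\Pi=0,\qquad \ip{L-\mu C}{\log P}=\frac\mu2\|U-V\|_F^2+\beta\|b\|_2^2.
\]
\end{lemma}

\begin{proof}
There is a vector $c$ such that
\begin{equation}\label{logP}
\log P=Z+b\one^\top-\one c^\top.
\end{equation}
The first identity follows from $\Pi U=0$ and $\Pi\one=0$. By \eqref{crit} and \eqref{balance},
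\begin{equation}\label{energy}
\ip L{\log P}=\frac\mu2\big(\|U\|_F^2+\|V\|_F^2\big)+\beta\|b\|_2^2.
\end{equation}
Finally, $\ip C{\log P}=\ip CZ=\ip UV$, because $CU=U$.
\end{proof}

\begin{lemma}\label{scalar}
If $x\le1$ and $z\in\mathbb R$, then $(x-1+e^{-z})z\le x^2/2$.
\end{lemma}

\begin{proof}
For $z\le1$ we have $z(1-e^{-z})\ge z^2/2$, so the left side is at most $xz-z^2/2\le x^2/2$. For $z\ge1$ it is at most $x-1+ze^{-z}\le x-1/2\le x^2/2$.
\end{proof}

We now compare $P$ with the softmax matrix $P^\star=I-\mu C$ of a global minimizer. Its off-diagonal entries are $\mu/K$ and its diagonal entries are $e^t\mu/K$. Define
\[
E=\frac K\mu(P^\star-P)=\frac K\mu(L-\mu C),\qquad \Lambda=\log P^\star-\log P,\qquad m_K=\frac{2K}{K-2}.
\]

\begin{proposition}\label{lower}
Let $0<m\le\min\{t,m_K\}$. At every critical point of \eqref{ce},
\begin{equation}\label{key}
t(m\nu-\trace E)+\frac K2\|U-V\|_F^2+\frac{K\beta}{\mu}\|b\|_2^2=\sum_{i,j}(m\Pi_{ij}-E_{ij})\Lambda_{ij},
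\end{equation}
and the $(i,j)$ summand is at most $m^2\Pi_{ij}^2/2$. If $\nu\ge1$, the point is a saddle and
\begin{equation}\label{lowerm}
\gamma\ge\frac mK\Big(1-\frac m{2t}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We have $\log P=tI+\log(\mu/K)J-\Lambda$, and both $E$ and $\Pi$ are orthogonal to $J$. Evaluating $\ip{E-m\Pi}{\log P}$ by Lemma \ref{ident} gives \eqref{key}.

For $i\ne j$ we have $E_{ij}=1-e^{-\Lambda_{ij}}$, and \eqref{entries} gives
\[
\Pi_{ij}=-\frac1K-\Gamma_{ij}\le\frac12-\frac1K=\frac1{m_K}.
\]
So Lemma \ref{scalar} applies with $x=m\Pi_{ij}$. On the diagonal, $E_{ii}=e^t(1-e^{-\Lambda_{ii}})$. The same lemma with $x=e^{-t}m\Pi_{ii}\le1$ bounds the summand by $e^{-t}m^2\Pi_{ii}^2/2$.

The right side of \eqref{key} is therefore at most $m^2\|\Pi\|_F^2/2=m^2\nu/2$. By \eqref{trace}, $\trace E\le K(\sigma/\mu-1)\nu$. If $\nu\ge1$, we obtain
\[
K(\sigma/\mu-1)\ge m-\frac{m^2}{2t}>0,
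\]
and Lemma \ref{reduce} finishes the proof.
\end{proof}

For the upper bounds we exhibit two saddles. With the quantities of \eqref{defs}, put
\[
\sigma_0=(1+\gamma_0)\mu=\frac K{K-2+2\cosh s}.
\]
For a projector $\Gamma$ with $\Gamma\one=0$, define
\begin{equation}\label{Q}
Q(\Gamma)=I-\mu\Gamma-\sigma_0(C-\Gamma)=\frac{\sigma_0}K\Big((e^s-1)I+J+\alpha(2\Gamma-I)\Big).
\end{equation}
All entries of $Q(\Gamma)$ are positive, because $\alpha<1$.

\begin{proposition}\label{cross}
For even $K$, every cross-polytope is a saddle with $P=Q(\Gamma)$ and $\gamma=\gamma_0<2/(K-2)$.
\end{proposition}

\begin{proof}
After relabeling, $U=V$ and $Z=2s\Gamma_0$. The matrix $(K/\sigma_0)P$ has entries $e^s$ on the diagonal, $e^{-s}$ at partners, and $1$ elsewhere. Thus $P=Q(\Gamma_0)$ and $L=\mu\Gamma_0+\sigma_0(C-\Gamma_0)$. So \eqref{crit} holds and $\sigma=\sigma_0$.
\end{proof}

The second saddle is a bipyramid, made of an antipodal pair and a regular simplex orthogonal to it.

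\begin{proposition}\label{bipyramid}
Let $\theta=1$ if $\lambda_b=0$, and let $\theta=e^{t/(K-2)}$ otherwise. Then \eqref{ce} has a saddle with $\gamma\le(1+\theta^2)/(K-2)$.
\end{proposition}

\begin{proof}
Put $r=K-2$, and split the classes into the blocks $\{1,2\}$ and $\{3,\dots,K\}$. Let $C_l$ be the projector onto the vectors of sum zero supported on block $l$. Consider
\[
\Phi=\sum_{k=1}^K\mathcal L_{CE}(Ze_k+b,k)+\mu\trace Z+\frac\beta2\|b\|_2^2,\qquad Z=z_1C_1+z_2C_2,
\]
where $z_1,z_2\ge0$ and $b$ is constant on each block with $\one^\top b=0$. On a sublevel set, the trace term bounds $Z$, and the loss then bounds $b$. So $\Phi$ has a minimizer.

By symmetry, $LC_l=L^\top C_l=\ell_lC_l$ for scalars $\ell_l$, and $\partial\Phi/\partial z_l=(\mu-\ell_l)\trace C_l$. If $z_l=0$, then $\ell_l=1>\mu$. Hence the minimizer has $z_l>0$ and $\ell_l=\mu$. The gradient $\beta b-L\one$ in $b$ is constant on blocks and has sum zero, so it vanishes. Thus $U=V=Z^{1/2}$ solves \eqref{crit} with $\nu=1$. By Proposition \ref{lower}, this is a saddle.

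Write $p=P_{31}$, $q=P_{13}$ and $w=P_{43}$. The equations $\ell_1=\ell_2=\mu$ and $L\one=\beta b$ give
\[
2P_{21}+rp=\mu,\qquad 2q+rw=\mu,\qquad P_{33}=1-\mu+w,\qquad \beta b_1=r(p-q).
\]
In particular $p,w\le\mu/r$. If $\beta b_1\ge0$, then $q\le p\le\mu/r$. Otherwise $b_1<0<b_3$. By \eqref{logP}, $\log q=b_1-c_3$, while the mean of $\log P_{i3}$ over $i\ge3$ is $b_3-c_3$. Therefore
\[
q^r\le(1-\mu+w)w^{r-1}\le e^t(\mu/r)^r.
\]
In all cases $q\le\theta\mu/r$.

The range of $\Pi$ is spanned by $v=C(e_1+e_2)$, and $\|v\|_2^2=2r/K$. The vector $L^\top v$ equals $rp$ on the first block and $-2q$ on the second. Hence
\[
\sigma^2=\frac{\|L^\top v\|_2^2}{\|v\|_2^2}=K(rp^2+2q^2)\le\frac{\mu^2}{r^2}(r+2)(r+2\theta^2)\le\frac{\mu^2}{r^2}(r+1+\theta^2)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Propositions \ref{cross} and \ref{bipyramid} give the upper bounds. The right side of \eqref{lowerm}, as a function of real $m$, is largest at $m=t$. Its value at $\min\{t,m_K\}$ is therefore at least its value at $m_K$. Since $m_K\le4$, the latter is at least $\frac2{K-2}(1-\frac2t)$. The choice $m=\min\{t,2\}$ gives the other lower bound. The two limits follow because $t=\log K+O(1)$ for fixed $\mu$, and $t\to\infty$ as $\mu\to0$.
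\end{proof}

\section{Proof of Theorem \ref{main2}}

The main ingredient is a sharp inequality for entrywise logarithms. It implies that a matrix of the form \eqref{Q} can be the softmax matrix of a saddle only if it comes from a cross-polytope.

\begin{proposition}\label{matrix}
Let $s\ge3/2$ and $\alpha=1-e^{-s}$. For every projector $\Gamma$, the matrix
\[
M=\log\Big((e^s-1)I+J+\alpha(2\Gamma-I)\Big)-2\alpha\Gamma
\]
is positive semidefinite. If $v^\top Mv=0$ and $v_i\ne0$, then $i$ has a partner for $\Gamma$.
\end{proposition}

\begin{proof}
Put $\Omega=2\Gamma-I$ and $u_i=\Omega_{ii}$, so that $\sum_{j\ne i}\Omega_{ij}^2=1-u_i^2$. On $[-1,1]$ define
\[
\varphi(u)=\log(e^s+\alpha u)-\alpha(1+u),\qquad
\psi(x)=\frac{-\log(1-\alpha x)-\alpha x}{x^2}=\int_0^1\frac{\alpha^2\tau}{1-\alpha x\tau}\,d\tau.
\]
Then
\[
M_{ii}=\varphi(u_i),\qquad M_{ij}=-\Omega_{ij}^2\,\psi(-\Omega_{ij})\quad(i\ne j).
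\]
Let $\delta=s-\alpha=\varphi(0)=\psi(1)$ and $\xi=\alpha^2/\delta$. Since $1/\xi=\sum_{k\ge2}\alpha^{k-2}/k$, the number $\xi$ decreases with $s$. At $s=3/2$ it equals $0.834\ldots$, so
\[
\xi<0.84,\qquad \xi e^\xi<2.
\]

The integral formula shows that $\psi$ is positive, strictly increasing and log-convex. Moreover $\psi(0)=\xi\delta/2\le\delta e^{-\xi}$. Hence $\psi(x)\le\delta e^{-\xi(1-x)}$ on $[0,1]$, and \eqref{entries} gives
\begin{equation}\label{offdiag}
\psi(-\Omega_{ij})\le\psi(|\Omega_{ij}|)\le\delta e^{-\xi(u_i+u_j)/2},\qquad i\ne j.
\end{equation}

Next, $\varphi'(0)=-\alpha^2=-\xi\delta$ and $\varphi''\ge-\alpha^2/(e^s-1)^2\ge-\xi\delta/12$. Thus $\varphi(u)\ge\delta(1-\xi u-\xi u^2/24)$. On the other hand,
\[
(1-u^2)e^{-\xi u}\le\frac{1-u^2}{1+\xi u}=1-\xi u-\frac{(1-\xi^2)u^2}{1+\xi u}\le1-\xi u-(1-\xi)u^2.
\]
As $1-\xi-\xi/24\ge1/8$, it follows that
\begin{equation}\label{diag}
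\varphi(u)-\delta(1-u^2)e^{-\xi u}\ge\delta u^2/8.
\end{equation}

We combine \eqref{offdiag}, the arithmetic-geometric mean inequality and \eqref{diag}, as in the Schur test:
\begin{align*}
v^\top Mv&\ge\sum_i\varphi(u_i)v_i^2-\delta\sum_{i\ne j}\Omega_{ij}^2\,e^{-\xi(u_i+u_j)/2}|v_i||v_j|\\
&\ge\sum_i\Big(\varphi(u_i)-\delta(1-u_i^2)e^{-\xi u_i}\Big)v_i^2\ \ge\ \frac\delta8\sum_iu_i^2v_i^2.
\end{align*}
So $M\succeq0$. Suppose that $v^\top Mv=0$ and $v_i\ne0$. Then $u_i=0$, so $\Omega_{ij}\ne0$ for some $j\ne i$. Equality in the second step forces $v_j\ne0$, and hence $u_j=0$. Equality in the first step then gives $\psi(-\Omega_{ij})=\delta=\psi(1)$. Thus $\Omega_{ij}=-1$.
\end{proof}

The next proposition uses the standard fact that the entropy production of a Markov chain is nonnegative.

\begin{proposition}\label{symm}
If a critical point of \eqref{ce} has $\beta b=0$, then $U=V$ and $L=\mu\Gamma+\Pi L\Pi$ is symmetric.
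\end{proposition}

\begin{proof}
Now $P$ is doubly stochastic, so $x^\top Lx\ge0$ for all $x$. The matrix $P-P^\top=L^\top-L$ has zero row and column sums. By \eqref{crit}, $\ip U{LU}=\ip V{LV}=\mu\ip UV$. Using \eqref{logP} and \eqref{balance}, we find
\[
\tfrac12D(P,P^\top)=\ip{L^\top-L}Z=-\mu\|U-V\|_F^2-\ip{U-V}{L(U-V)}.
\]
The left side is nonnegative and the right side is nonpositive. Hence $P=P^\top$ and $U=V$. The formula for $L$ follows from $L\Gamma=\mu\Gamma$ and $L\one=0$.
\end{proof}

When $\beta b\ne0$, the matrix $P$ is not symmetric. In this situation we use the near-equality case of \eqref{key}.

\begin{proposition}\label{limit}
Fix an even $K$ and $\eta>0$. Take a sequence of parameters with $\mu\to0$ and $\beta\ge\eta\mu$, together with saddles of \eqref{ce} satisfying $\gamma\le\gamma_0$. Along a subsequence, and after relabeling the classes, $\rank U=K/2$ and
\[
\|U-V\|_F=O(1),\qquad \frac{UU^\top}{2s}\to\Gamma_0,\qquad \frac L\mu\to\bar L:=\Gamma_0+\frac K{K-2}(C-\Gamma_0).
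\]
\end{proposition}

\begin{proof}
We have $s\sim t\sim\log(1/\mu)$ and $\sigma\le\frac K{K-2}\mu\le2\mu$. Apply \eqref{key} with $m=m_K$. Since $\trace E\le K\gamma\nu\le m_K\nu$, the three terms on the left are nonnegative. Every summand on the right is bounded above. So all of these terms and summands are bounded:
\begin{equation}\label{bounded}
\|U-V\|_F+\|b\|_2=O(1),\qquad m_K\nu-\trace E\to0,\qquad (m_K\Pi_{ij}-E_{ij})\Lambda_{ij}=O(1).
\end{equation}
The off-diagonal entries of $P$ are at most $2\mu$. By \eqref{energy},
\[
\mu\|U\|_F^2\le\ip L{\log P}\le-\sum_{i\ne j}P_{ij}\log P_{ij}=O(\mu t).
\]
Since $\beta>0$, we have $\one^\top b=0$, and \eqref{logP} gives $Z+b\one^\top=C(tI-\Lambda)$. The diagonal of $\Lambda$ tends to $0$, so $\Lambda=O(t)$. Pass to a subsequence on which $\nu$ is constant, $L/\mu$ converges, $\Gamma\to\bar\Gamma$ and $\Lambda/t\to B$. The matrix $B$ has zero diagonal. Its entries are nonnegative, because $\Lambda_{ij}\ge-\log(2K)$ for $i\neq j$.

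By \eqref{bounded}, $UU^\top/t\to C(I-B)$. This limit annihilates $\one$, so $B\one=\theta\one$ for some $\theta\ge0$. Lemma \ref{ident} gives $\ip\Pi\Lambda=t\nu$, and hence
\begin{equation}\label{mass}
\ip{C-\bar\Gamma}B=\nu\ge1.
\end{equation}
Therefore $\theta>0$, and every row of $B$ has a positive entry. If $B_{ij}>0$, then $E_{ij}\to1$, and \eqref{bounded} forces $m_K\Pi_{ij}\to1$. This says that $i$ and $j$ are partners for $\bar\Gamma$. After relabeling, we get $\bar\Gamma=\Gamma_0$, $\rank U=K/2$ and $B=\theta(I-2\Gamma_0)$. Now \eqref{mass} gives $\theta=1$, so $UU^\top/t\to2\Gamma_0$.

Let $L'$ be the limit of $L^\top/\mu$. Then $L'\one=0$ and $\|L'\|\le K/(K-2)$, and $L'$ preserves lengths on the range of $\Gamma_0$. By \eqref{bounded}, $\trace L'=K-1-\nu+\nu K/(K-2)$. So each estimate used for \eqref{trace} becomes an equality in the limit. Thus $L'x=x$ on the range of $\Gamma_0$, and $L'x=Kx/(K-2)$ on the range of $C-\Gamma_0$. That is, $L'=\bar L$.
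\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
The statement about cross-polytopes is Proposition \ref{cross}. We treat the two cases of the converse in turn.

\emph{Case 1.} At $s=3/2$, the first fraction in \eqref{defs} exceeds $(K-2)/(K+3)$. Hence $s\ge3/2$. Consider a saddle with $\beta b=0$ and $\sigma\le\sigma_0$. We must show that it is a cross-polytope. Put $Q=Q(\Gamma)$. By Proposition \ref{symm},
\[
F:=P-Q=\sigma_0\Pi-\Pi L\Pi\succeq0.
\]
Since $F=\Pi F\Pi$, Lemma \ref{ident} gives $\ip F{\log P}=0$. With $M$ as in Proposition \ref{matrix}, we have $\Pi(\log Q)\Pi=\Pi M\Pi$. Therefore
\[
0=\ip F{\log P}=D(P,Q)+\ip FM.
\]
Both terms on the right are nonnegative, so $P=Q$. Consequently $\Pi M\Pi=\Pi(\log P)\Pi=0$.

Choose $i$ with $\Pi_{ii}>0$ and put $v=\Pi e_i$. Then $v^\top Mv=0$ and $v_i\ne0$, so $i$ has a partner $j$. It follows that $v=(e_i+e_j)/2-\one/K$. This vector has no zero entry, so every index has a partner. Thus $K$ is even and, after relabeling, $\Gamma=\Gamma_0$ and $\log P=2s\Gamma_0+\log(\sigma_0/K)J$. Since $U=V$, equation \eqref{logP} gives $UU^\top=C(\log P)C=2s\Gamma_0$ and $Cb=0$. The saddle is a cross-polytope.

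\emph{Case 2.} Suppose that no $\mu_0$ exists. Then there is a sequence as in Proposition \ref{limit} that contains no cross-polytope. Pass to the subsequence given there.

By \eqref{balance}, $U$ and $V$ have the same kernel. After multiplying both on the right by an orthogonal matrix and deleting zero columns, we may assume $U,V\in\mathbb R^{K\times K/2}$. By the polar decomposition, a further rotation makes $X^\top(U+V)$ symmetric and positive semidefinite. Every limit point of $(U,V)/\sqrt{2s}$ then has the form $(XR,XR)$, with $R$ orthogonal and positive semidefinite. So $R=I$. Put
\[
U_0=\sqrt{2s}\,X,\qquad\Delta_U=U-U_0,\qquad\Delta_V=V-U_0,\qquad\epsilon^2=\|\Delta_U\|_F^2+\|\Delta_V\|_F^2=o(s).
\]
Let $Z_0=U_0U_0^\top$, $P_0=Q(\Gamma_0)$ and $L_0=I-P_0$. Note that $L_0/\mu\to\bar L$. We have
\[
Z-Z_0=U_0\Delta_V^\top+\Delta_UU_0^\top+\Delta_U\Delta_V^\top=U\Delta_V^\top+\Delta_UV^\top-\Delta_U\Delta_V^\top.
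\]
Pair the first expansion with $L_0$ and the second with $L$, and use \eqref{crit} at both critical points. Together with \eqref{logP}, this gives
\begin{equation}\label{two}
0\le D(P,P_0)+\beta\|b\|_2^2=\ip{L_0-L}{Z-Z_0}=\ip{L_0+L}{\Delta_U\Delta_V^\top}-\mu\epsilon^2.
\end{equation}
If $\epsilon=0$, then $b=0$ and the saddle is a cross-polytope. So $\epsilon>0$, and we may assume that $(\Delta_U,\Delta_V)/\epsilon\to(A_U,A_V)$.

The right side of \eqref{two} is $O(\mu\epsilon^2)$. Hence $b=O(\epsilon)$. Put $\Theta=\log P-\log P_0$. The $(i,j)$ term of $D(P,P_0)$ is at least $\min\{P_{ij},(P_0)_{ij}\}\Theta_{ij}^2$. Unless $i$ and $j$ are partners for $\Gamma_0$, this minimum is eventually at least $\mu/K$. Indeed, the diagonal entries tend to $1$, and $\bar L_{ij}=-1/(K-2)$ at the other such positions. So $\Theta_{ij}=O(\epsilon)$ except at partners. Dividing the identity $Z-Z_0+b\one^\top=C\Theta$ by $\epsilon\sqrt{2s}$ and passing to the limit, we obtain
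\[
T:=A_UX^\top+XA_V^\top=CB'
\]
for some matrix $B'$ supported on pairs of partners.

For partners $i,j$, the vector $x=e_i+e_j$ satisfies $X^\top x=0$. Thus
\[
0=x^\top Tx=(1-2/K)(B'_{ij}+B'_{ji}).
\]
So $B'$ is antisymmetric, and so is $TC=CB'C$. With $G=A_U+CA_V$, this reads $GX^\top+XG^\top=0$. Hence $X^\top G$ is antisymmetric. It is also symmetric, by our choice of rotation. Therefore $X^\top G=0$ and $G=-XG^\top X=0$.

We have shown that $CA_V=-A_U$. Since $\bar L=\bar LC\succeq0$, the right side of \eqref{two}, divided by $\mu\epsilon^2$, tends to
\[
2\ip{A_U}{\bar LA_V}-1=-2\ip{A_U}{\bar LA_U}-1<0.
\]
This contradicts \eqref{two}.
\end{proof}

\begin{remark}
Some restriction on $\mu$ is needed in Case 1. Split the classes into equal blocks of size $k$, where $2\le k<K$. Take $b=0$ and $U=V$, and let $Z$ be $z$ times the projector onto the vectors with zero sum on each block. Put $\Sigma=K-k+e^{-z/k}(e^z+k-1)$. The point is critical when $1-\mu=e^{-z/k}(e^z-1)/\Sigma$, and then $\sigma=K/\Sigma$. Expanding at $z=0$ gives
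\[
1-\sigma\sim\frac K2\Big(1-\frac1k\Big)(1-\mu)^2\qquad\text{as }\mu\to1.
\]
So for even $K\ge6$ and $\mu$ close to $1$, two orthogonal simplices ($k=K/2$) form a flatter saddle than the cross-polytope ($k=2$).
\end{remark}

\section{Proof of Theorem \ref{main3}}\label{sec:mse}

In \cite{GS,Zhou}, the critical points of \eqref{mse} are described through the singular vectors of $Y-b\one_N^\top$. To list the possible curvatures we also need to know $b$.

\begin{proof}[Proof of Theorem \ref{main3}]
Here $I=Z+b\one^\top+L$. Multiplying on the right by $L^\top$ and using \eqref{crit}, we get
\[
L^\top=\mu UU^\top+\beta bb^\top+LL^\top.
\]
So $L$ is symmetric and positive semidefinite. As $L(U-V)=-\mu(U-V)$, it follows that $U=V$. Then $b\one^\top=I-Z-L$ is symmetric, so $b=b_0\one$ for a scalar $b_0$.

We have $LZ=ZL=\mu Z$, and $\one$ is an eigenvector of both $L$ and $Z$. Choose a common orthogonal eigenbasis containing $\one$. Each pair $(z,\ell)$ of eigenvalues of $(Z,L)$ satisfies $z(\ell-\mu)=0$. On $\one^\perp$ we have $z+\ell=1$, so $(z,\ell)$ is $(0,1)$ or $(1-\mu,\mu)$. On $\one$ we have $z+\ell=1-Kb_0$ and $\ell=K\lambda_bb_0$, so either $\ell=\mu$ or $(z,\ell)=(0,\kappa)$.

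Thus a saddle has $\sigma=1$, or else it has $\sigma=\kappa>\mu$ and $Z=(1-\mu)C$. Conversely, with $Kb_0=1/(1+\lambda_b)$, the choices $Z=0$ and $Z=(1-\mu)C$ give critical points with $\sigma=1$ and $\sigma=\max\{\mu,\kappa\}$, respectively. Lemma \ref{reduce} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alcala} J.~Alcala, R.~Andreeva, V.~A. Kobzar, D.~G. Mixon, S.~Na, S.~Sule, and Y.~Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

\bibitem{Garrod} C.~Garrod, J.~P. Keating, and C.~Thrampoulidis. The implicit bias of depth: From neural collapse to softmax codes. arXiv:2605.23087, 2026.

\bibitem{Ge} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. In \emph{Conference on Learning Theory}, 2015.

\bibitem{GS} S.~Gu and Y.~Shen. Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702, 2024.

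\bibitem{Ji} W.~Ji, Y.~Lu, Y.~Zhang, Z.~Deng, and W.~J. Su. An unconstrained layer-peeled perspective on neural collapse. In \emph{International Conference on Learning Representations}, 2022.

\bibitem{Jiang} J.~Jiang, J.~Zhou, P.~Wang, Q.~Qu, D.~G. Mixon, C.~You, and Z.~Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023.

\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{International Conference on Machine Learning}, 2017.

\bibitem{Li} Q.~Li, Z.~Zhu, and G.~Tang. Geometry of factored nuclear norm regularization. arXiv:1704.01265, 2017.

\bibitem{Mixon} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

\bibitem{Papyan} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proceedings of the National Academy of Sciences}, 117(40):24652--24663, 2020.

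\bibitem{Rankin} R.~A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proceedings of the Glasgow Mathematical Association}, 2:139--144, 1955.

\bibitem{Zhou} J.~Zhou, X.~Li, T.~Ding, C.~You, Q.~Qu, and Z.~Zhu. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features. In \emph{International Conference on Machine Learning}, 2022.

\bibitem{Zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{Advances in Neural Information Processing Systems}, 2021.

\end{thebibliography}

\end{document}
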